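# On Universal Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single algorithm is known to PAC-learn every efficiently learnable concept class. We ask whether a single *class* can play the same role: is there an explicit, efficiently learnable class into which all efficiently learnable classes embed by feature maps? Under standard assumptions from cryptography and derandomization, we prove that such a class exists if and only if NP = coNP. If only explicit classes have to embed, so that we are asking for a complete problem for efficient learning, then one exists if and only if there is an optimal propositional proof system.

## 1 Introduction

Adapting Levin's optimal search algorithm [18], Goldreich and Ron showed that one algorithm suffices for all of efficient PAC learning [25]. Namely,

**Theorem 1** ([10]): *There is an algorithm* U *that learns every efficiently learnable concept class in expected polynomial time.*

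The algorithm U runs all programs and tests their hypotheses, so it gives no indication of *which* classes are learnable. Actual learnability results follow a different pattern. In the distribution-free model, most of them map the examples to a feature space in which the target becomes a halfspace, or a linear function over a finite field (see [12]). Such feature maps are the *reductions* of Pitt and Warmuth [22]. Schapire's work provides a class to which everything learnable reduces:

**Proposition 2** ([24]): *Every efficiently learnable class reduces to the class of Boolean circuits.*

One would like a class with three properties. It should be *explicit*, meaning that its concepts are named by strings and are easy to evaluate. It should be efficiently learnable. And every efficiently learnable class should reduce to it. Such a class would characterize efficient learning, and would turn the design of learning algorithms into the design of features.

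Any two of the properties can be had. Circuits lack only learnability, if one-way functions exist [9]. Halfspaces lack only universality, since parities do not reduce to them [6]. The functions that U learns within a given time, suitably padded, form a class that is learnable and universal, but this class is defined by the very property we wish to understand. We determine when all three properties can be had together.

**Theorem 3** (universal concept classes – informal version): *Under standard assumptions from cryptography and derandomization:*

1. *There is an explicit learnable class to which every learnable class reduces if and only if* NP = coNP.
2. *There is an explicit learnable class to which every explicit learnable class reduces if and only if an optimal propositional proof system exists.*

Both conditions are conjectured to be false (for the second, see [17, 23]). Moreover, the classes that fail to reduce are very easy: they are learnable on-line, in polynomial time, with *three* mistakes. We also show that an explicit class matches the overhead of U, which is exponential in the length of the competing program, if and only if NE = coNE.

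The earlier limitations on feature maps that we know of concern particular targets, chiefly halfspaces [2, 6, 21]. Theorem 3 covers all explicit targets at once, including those whose learning algorithms have yet to be discovered.

The "if" directions follow the known route from optimal proof systems to complete problems for promise classes [15]. Our main contribution is the converse, which turns any explicit learnable class into a proof system in which an embedding serves as a proof. It borrows from Feige, Lapidot and Shamir [5] the device of adding a false alternative to a witness-indistinguishable proof. Ilango [13] combined this device with the non-existence of optimal proof systems in the context of zero-knowledge.

## 2 Formal Setting

### 2.1 Definitions

**Learning.** A *concept class* is a sequence $\mathcal C=\{\mathcal C_n\}$, where $\mathcal C_n$ is a set of Boolean functions on $\{0,1\}^n$. It is *efficiently learnable* if some randomized algorithm does the following for every $c\in\mathcal C_n$ and every distribution $D$. Given $n,\epsilon,\delta$ and examples drawn from $D$ and labeled by $c$, it runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$, and with probability at least $1-\delta$ it outputs a circuit $h$ with $\Pr_{x\sim D}[h(x)\ne c(x)]\le\epsilon$.

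A class is *learnable with three mistakes* if a deterministic on-line predictor, using polynomial time per prediction, errs at most three times on every sequence labeled by a member of the class. Such a class is efficiently learnable [19].

A class is *explicit* if there are a polynomial $p$ and a polynomial-time algorithm $\mathrm{EVAL}$ such that
$$\mathcal C_n=\{\mathrm{EVAL}(w,\cdot)\ :\ w\in\{0,1\}^{p(n)}\}.$$
Up to adding the zero function, this covers every polynomially evaluatable class whose legal descriptions form an NP set: append the witness to the description, and let illegal strings name the zero function. A separate size parameter is handled by placing in $\mathcal C_n$ all concepts of dimension and size at most $n$, each reading a prefix of its input.

**Reductions.** A set $\mathcal F$ of functions on $\{0,1\}^n$ *embeds in $\mathcal C^*$ at cost $k$* if there are $n'\le k$ and a circuit $f:\{0,1\}^n\to\{0,1\}^{n'}$ of size at most $k$ such that every $c\in\mathcal F$ equals $c^*\circ f$ for some $c^*\in\mathcal C^*_{n'}$. The class $\mathcal C$ *reduces* to $\mathcal C^*$ if $\mathcal C_n$ embeds in $\mathcal C^*$ at cost $\mathrm{poly}(n)$. Theorem 4 remains true if $f$ is required to be uniform, as in [22].

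An explicit, efficiently learnable class is *universal* if every efficiently learnable class reduces to it. It is *complete* if every explicit, efficiently learnable class reduces to it.

**Proof systems.** A *proof system* [4] is a polynomial-time predicate $P$ such that a formula $\varphi$ is unsatisfiable if and only if $P(\varphi,\pi)$ holds for some $\pi$, called a *refutation*. It is *optimal* if for every proof system $Q$ there is a polynomial $p$ such that, whenever $\varphi$ has a $Q$-refutation $\pi$, it has a $P$-refutation of length at most $p(|\varphi|+|\pi|)$. Every system that we define also accepts truth tables as refutations, so only its soundness needs proof.

**Assumptions.** We use the usual derandomization assumption:

> **(H)** For some $\gamma>0$, some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\gamma n}$ for all large $n$.

By [14], (H) yields a polynomial-time algorithm that, on input $1^t$, prints a multiset $S_t\subseteq\{0,1\}^t$ such that every circuit $\Gamma$ of size at most $t$ satisfies
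$$\Big|\Pr_{r\in S_t}[\Gamma(r)=1]-\Pr_{r\in\{0,1\}^t}[\Gamma(r)=1]\Big|\le \frac1t. \tag{1}$$
A circuit with fewer than $t$ inputs reads a prefix of $r$.

A cryptographic primitive with security parameter $\lambda$ is *$T$-secure* if, for every constant $a$ and all large $\lambda$, circuits of size $T(\lambda)^a$ have advantage at most $T(\lambda)^{-a}$ against it. We use two kinds of $T$. The first is $T(\lambda)=\lambda^e$ for an integer $e\ge1$, which is ordinary non-uniform security. The second is $T(\lambda)=\lambda^{\lceil\log\log\lambda\rceil}$, which we call *slightly superpolynomial* security.

### 2.2 Main Result

We can now state Theorem 3 precisely.

**Theorem 4** (universal concept classes – formal version): *Assume* (H).

1. *Suppose that one-way functions exist. Then a universal class exists if and only if* NP = coNP. *In fact, there is one class, learnable with three mistakes, that reduces to no explicit efficiently learnable class unless* NP = coNP.
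2. *Suppose that one-way functions with slightly superpolynomial security exist. Then a complete class exists if and only if an optimal proof system exists. In fact, if no optimal proof system exists, then for every explicit efficiently learnable class there is an explicit class, learnable with three mistakes, that does not reduce to it.*

The "if" directions use only (H). A hardness assumption is to be expected in the other directions, since if circuits are efficiently learnable then they form a universal class. Section 2.5 gives a version of Part 1 that does not use (H).

### 2.3 Overview of Proof

Going from a proof system to a class is the easier direction. After boosting and derandomization, the statement that a given learner succeeds on a given circuit under *all* distributions becomes a coNP statement. We take the class of all circuits that come with a proof of such a statement.

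For the converse, fix an explicit learnable class $\mathcal C^*$. With each formula $\varphi$ we associate a set of concepts that is learnable if $\varphi$ is unsatisfiable, and is hard to learn otherwise. An embedding of this set in $\mathcal C^*$ would show that it is learnable, and so would refute $\varphi$.

The trouble is that the correctness of an embedding is itself a coNP statement. A verifier can only test it on examples that it is able to generate. The concepts must be easy to learn from those examples, because they are easy when $\varphi$ is unsatisfiable, and the verifier cannot tell which case it is in. So it seems that the test can certify nothing about the hard distributions.

We get around this by separating what can be seen in *one* example from what can be learned from *many*. The domain is split into exponentially many blocks, each labeled by a pseudorandom function with its own key. Two positive examples from different blocks reveal the whole concept. Within a block, every example carries a transcript of a proof of the statement

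> "I know the key of this block, or I know a satisfying assignment of $\varphi$."

Two transcripts with different challenges reveal a witness. If $\varphi$ is unsatisfiable, this witness must be the key, and so the concept is learnable under every distribution.

If $\varphi$ is satisfiable, examples can be forged from the assignment. Many forged examples from one block reveal nothing about its key, so their labels are unpredictable. Yet a single forged example looks like an honest one, *even to a circuit that knows the entire concept*. A member of $\mathcal C^*$ sees one example at a time. Hence, if it agrees with the concept on the honest examples that the verifier tests, it also agrees on the forged ones. The learner for $\mathcal C^*$ then predicts a pseudorandom function, which is impossible.

### 2.4 Proof of Theorem 4

**Tools.** Assume (H) and a $T$-secure one-way function. We use three $T$-secure primitives, whose constructions are recalled in the Appendix. All run in time $\mathrm{poly}(\lambda)$, and the lengths of all strings depend only on $\lambda$.

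- *A commitment* $\mathrm{Com}(v;\tau)$ to $v\in\{0,1\}^\lambda$, using coins $\tau$. The commitment always determines $v$. Commitments to any two values are indistinguishable.
- *Pseudorandom functions* $F_K$ and $g_v$, with keys and inputs in $\{0,1\}^\lambda$. The output of $F_K$ is a pair $(v,\tau)$, and the output of $g_v$ is a bit.
- *A three-message proof.* A statement is a pair $(\varphi,y)$ with $|\varphi|\le\lambda$. A *witness* for it is either a pair $(v,\tau)$ with $\mathrm{Com}(v;\tau)=y$, or a satisfying assignment of $\varphi$. From the statement, a witness and coins $\rho$, the prover computes a first message $\alpha$. Given also a challenge $u\in\{0,1\}^\lambda$, it computes a reply $\beta$. A deterministic verifier examines $(\alpha,u,\beta)$, and the following hold.
  - *Completeness:* transcripts produced from a witness are always accepted.
  - *Extraction:* from any two accepted transcripts $(\alpha,u,\beta)$ and $(\alpha,u',\beta')$ with $u\ne u'$, a witness can be computed in polynomial time.
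  - *Witness indistinguishability:* for every statement and every fixed $u$, the distributions of $(\alpha,\beta)$ under any two witnesses are indistinguishable.

**The class $\mathcal Z$.** A *header* is a tuple $b=(\varphi,z,y,\alpha)$ with $z\in\{0,1\}^\lambda$, written as a string of fixed length. Prepending a 1, we regard headers as distinct *nonzero* elements of a field $\mathbb F$ of characteristic 2 and size $2^{\mathrm{poly}(\lambda)}$. We also regard $\{0,1\}^\lambda$ as a subset of $\mathbb F$. An *instance* is a tuple $x=(b,\sigma,u,\beta)$ with $\sigma\in\mathbb F$. Its length $n(\lambda)$ may be taken to be a strictly increasing polynomial.

Let $|\varphi|\le\lambda$, and let $\kappa=(K,M)\in\{0,1\}^\lambda\times\mathbb F$. Define $c_{\varphi,\kappa}(x)=1$ if and only if the header of $x$ has the form $b=(\varphi,z,y,\alpha)$ and, with $(v,\tau)=F_K(z)$,
$$y=\mathrm{Com}(v;\tau),\qquad \sigma=K+M\cdot b,\qquad (\alpha,u,\beta)\text{ is accepted for }(\varphi,y),\qquad g_v(u)=1 .$$
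Let $Z_{\varphi,\lambda}$ be the set of these functions as $\kappa$ varies. The class $\mathcal Z$ contains the zero function at every length. At length $n(\lambda)$ it also contains $Z_{\varphi,\lambda}$ for every *unsatisfiable* $\varphi$ with $|\varphi|\le\lambda$.

**Lemma 5:** *The class $\mathcal Z$ is learnable with three mistakes.*

**Proof:** The learner predicts 1 only on instances that it knows to be positive, so every mistake supplies a positive example. It makes no mistakes on the zero function. Let the target be $c_{\varphi,\kappa}$.

Two positive examples with different headers give two points on the line $b\mapsto K+Mb$. They determine $\kappa$, and they display $\varphi$. Once the learner has such a pair, it makes no more mistakes. It remains to handle mistakes that share one header.

The first mistake supplies a positive example $(b,\sigma,u,\beta)$. Let $b=(\varphi,z,y,\alpha)$ and $(v,\tau)=F_K(z)$. An instance $(b,\sigma',u',\beta')$ with this header is positive exactly when $\sigma'=\sigma$, its transcript is accepted, and $g_v(u')=1$. The learner now predicts 1 on those instances that satisfy the first two conditions and have $u'=u$.

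A second mistake with header $b$ must therefore have $u'\ne u$. Extraction yields a witness for $(\varphi,y)$. Since $\varphi$ is unsatisfiable, this witness is an opening of $y$, and so it reveals $v$. From now on the learner is correct on all instances with header $b$. A third mistake must have another header. ■

**From classes to proof systems.** The next lemma is the heart of the proof.

**Lemma 6:** *For every explicit efficiently learnable class $\mathcal C^*$ there are a proof system $P$ and a constant $\lambda_0$ with the following property. If $\lambda\ge\max(\lambda_0,|\varphi|)$ and $Z_{\varphi,\lambda}$ embeds in $\mathcal C^*$ at cost $k\le T(\lambda)$, then $\varphi$ has a $P$-refutation of length $\mathrm{poly}(k+\lambda)$.*

**Proof:** Let $\mathrm{EVAL}$ be the evaluator of $\mathcal C^*$, and let $A$ be its learner, run with $\epsilon=\delta=1/20$. Let $m=\mathrm{poly}(k)$ bound the running time of $A$ on all lengths up to $k$. We abbreviate $c_{\varphi,\kappa}$ to $c_\kappa$.

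Define the *honest instance* $X_\kappa(z,\rho,u)$ as follows. Compute $(v,\tau)=F_K(z)$ and $y=\mathrm{Com}(v;\tau)$. Run the prover on $(\varphi,y)$ with witness $(v,\tau)$, coins $\rho$ and challenge $u$, obtaining $\alpha$ and $\beta$. Output $(b,K+Mb,u,\beta)$, where $b=(\varphi,z,y,\alpha)$.

Put $t=(k+\lambda)^d$. Every circuit mentioned below has size bounded by a fixed polynomial in $k+\lambda$ that does not depend on $d$. We choose the constant $d$ so that $t$ exceeds these sizes and also exceeds $100(m+1)$. When $k\le T(\lambda)$ we have $t\le T(\lambda)^{2d}$. So we can choose $\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and $k\le T(\lambda)$, circuits of size $t$ have advantage at most $1/t$ against our primitives, and $m2^{-\lambda}\le 0.01$.

*The proof system.* We read the strings of $S_t$ both as keys $\kappa$ and as triples $(z,\rho,u)$. A refutation of $\varphi$ consists of

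- $1^\lambda$ and $1^k$, where $\lambda\ge\max(\lambda_0,|\varphi|)$ and $k\le T(\lambda)$;
- a circuit $f:\{0,1\}^{n(\lambda)}\to\{0,1\}^{n'}$ of size at most $k$, where $n'\le k$;
- for each $\kappa\in S_t$, a description $w_\kappa$ of a member of $\mathcal C^*_{n'}$.

Since $\mathcal C^*$ is explicit, every string of the right length is such a description. Write $h_\kappa(x)=\mathrm{EVAL}(w_\kappa,f(x))$. The refutation is accepted if, for all $\kappa\in S_t$ and all $(z,\rho,u)\in S_t$, the functions $h_\kappa$ and $c_\kappa$ agree on $X_\kappa(z,\rho,u)$.

This check takes polynomial time, and an embedding supplies an accepted refutation of length $\mathrm{poly}(k+\lambda)$. It remains to prove soundness. Suppose that a refutation is accepted although $\varphi$ has a satisfying assignment $\xi$.

Define the *forged instance* $X'_\kappa(z,\rho,u)$ like the honest one, except that the prover uses the witness $\xi$. By completeness,
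$$c_\kappa(X'_\kappa(z,\rho,u))=g_v(u),\qquad\text{where }(v,\tau)=F_K(z). \tag{2}$$

*Step 1: agreement on forged instances.* Fix $\kappa\in S_t$. Consider the circuit that takes $(z,\rho,u)$ and tests whether $h_\kappa$ and $c_\kappa$ differ on $X_\kappa(z,\rho,u)$. It rejects all of $S_t$. By (1), the two functions differ on a uniformly chosen honest instance with probability at most $1/t$.

Now fix $z$ and $u$ as well. This fixes the statement $(\varphi,y)$, which has the two witnesses $(v,\tau)$ and $\xi$. A circuit with $\varphi,\kappa,z,u,f,w_\kappa$ built in can complete a pair $(\alpha,\beta)$ to an instance and compare $h_\kappa$ with $c_\kappa$ on it. By witness indistinguishability, changing the witness changes the probability of disagreement by at most $1/t$. Averaging over $z$ and $u$ gives
$$\Pr_{z,\rho,u}\big[h_\kappa\text{ and }c_\kappa\text{ differ on }X'_\kappa(z,\rho,u)\big]\le 2/t\qquad\text{for every }\kappa\in S_t. \tag{3}$$

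*Step 2: a prediction experiment.* For an arbitrary key $\kappa$, choose $z,\rho,u_0,\dots,u_m$ uniformly and independently, and let $x_i=X'_\kappa(z,\rho,u_i)$. All these instances have the same header $b$ and the same $\sigma$. Run $A$ for at most $m$ steps on the examples
$$(f(x_1),c_\kappa(x_1)),\ \dots,\ (f(x_m),c_\kappa(x_m)).$$
The experiment *succeeds* if $A$ outputs a circuit whose value on $f(x_0)$ is $c_\kappa(x_0)$. Let $q(\kappa)$ be the probability of success.

The experiment does not use the strings $w_\kappa$. For each setting of its random choices, its outcome is computed from $\kappa$ by a circuit of size at most $t$. Applying (1) and averaging over the random choices, we get
$$\Big|\,\mathbb E_{\kappa\in S_t}[q(\kappa)]-\mathbb E_{\kappa\text{ uniform}}[q(\kappa)]\,\Big|\le 1/t\le 0.01. \tag{4}$$

*Step 3: the experiment succeeds on $S_t$.* Let $\kappa\in S_t$, and suppose that all $m+1$ labels were computed by $h_\kappa$ instead of $c_\kappa$. For fixed $z$ and $\rho$, the points $f(x_i)$ are independent and identically distributed. They would be labeled by $\mathrm{EVAL}(w_\kappa,\cdot)$, which belongs to $\mathcal C^*_{n'}$. Since $A$ works under every distribution, the success probability would be at least $1-\epsilon-\delta=0.9$.

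Each $x_i$, taken alone, is a uniformly chosen forged instance. By (3) and a union bound, the two labelings differ with probability at most $2(m+1)/t\le0.02$. Hence $q(\kappa)\ge0.88$.

*Step 4: the experiment fails on a uniform key.* Let $\kappa=(K,M)$ be uniform. By (2) we may compute the labels as $g_v(u_i)$. We modify the experiment four times.

1. The header $b$ is nonzero and is computed without $M$. So $\sigma=K+Mb$ is uniform and independent of $K,z,\rho$ and the $u_i$. Replace it by a fresh random element of $\mathbb F$. This changes nothing.
2. Now $K$ is used only to compute $(v,\tau)=F_K(z)$. Replace this pair by a uniform one.
3. Now $\tau$ is used only in $y$, because the prover works from $(\varphi,y)$, $\xi$ and $\rho$. Replace $y$ by $\mathrm{Com}(0^\lambda;\tau)$, keeping the labels $g_v(u_i)$.
4. Now $v$ is used only in the labels. Replace $g_v$ by a random function.

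Each of the last three modifications changes the success probability by at most $1/t$, by the security of $F$, $\mathrm{Com}$ and $g$ respectively. In the final experiment, unless $u_0\in\{u_1,\dots,u_m\}$, the label of $x_0$ is a fair coin independent of the prediction. Therefore
$$\mathbb E_{\kappa\text{ uniform}}[q(\kappa)]\le \tfrac12+m2^{-\lambda}+3/t\le0.54.$$
Together with Step 3, this contradicts (4). ■

**From proof systems to classes.** We use two standard consequences of boosting.

**Fact 7** ([7, 24]): *(a) A class is efficiently learnable if it has a polynomial-time learner for $\epsilon=\delta=1/4$. (b) There is a polynomial $s$ such that the following holds. Suppose that a program $A$ learns $\mathcal C_n$ with $\epsilon=\delta=1/4$ in $t\ge n$ steps. Given $A$, $t$ and any $m$ examples labeled by some $c\in\mathcal C_n$, one can find a circuit that is consistent with the examples and has an $s(t)$-bit description, in time $\mathrm{poly}(|A|,t,m)$ and with probability at least $1/2$.*

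The bound $s(t)$ does not depend on $m$, since there are at most $2^n$ distinct examples and so a majority of $O(n)$ hypotheses suffices. Taking all $2^n$ examples shows that every $c\in\mathcal C_n$ has a circuit with an $s(t)$-bit description, which is Proposition 2.

A *compressor* $B$ consists of positive integers $n$ and $s$, in unary, and a circuit that maps $10s$ labeled points of $\{0,1\}^n$ to an $s$-bit description of a circuit on $\{0,1\}^n$. It *compresses* a circuit $c$ if its output is consistent with its input whenever the points are labeled by $c$. From $c$ and $B$ one can write, in polynomial time, a formula $\psi(c,B)$ that is unsatisfiable exactly when $B$ compresses $c$.

Under (H), every efficiently learnable class $\mathcal C$ has compressors $B_n$, constructible in time $\mathrm{poly}(n)$, that compress all members of $\mathcal C_n$. Namely, $B_n$ runs the algorithm of Fact 7(b) with every string of $S_{t'}$ as its coins, for a large enough polynomial $t'$, and outputs the first consistent circuit. By (1) there is one.

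**Lemma 8:** *For every proof system $P$ there is an explicit efficiently learnable class $\mathcal C^P$ with the following property. Let $B$ be a compressor. Suppose that each function in a set $\mathcal F$ has a circuit $c$ for which $\psi(c,B)$ has a $P$-refutation $\pi$, where $|c|+|B|+|\pi|\le k$. Then $\mathcal F$ embeds in $\mathcal C^P$ at cost $\mathrm{poly}(k)$.*

**Proof:** Encode compressors by a prefix-free code. A description at length $N$ is an $N$-bit string. It is *legal* if it is a padded triple $(c,B,\pi)$ such that $P$ accepts $\pi$ as a refutation of $\psi(c,B)$, and $|B|+n\le N$. It then names the function that has value $c(x)$ on inputs that begin with $B$ followed by $x\in\{0,1\}^n$, and has value 0 elsewhere. Illegal strings name the zero function. This class is explicit. The embedding maps $x$ to $Bx$ padded with zeros.

The learner first draws 10 examples, and outputs the zero function if none is positive. Otherwise it reads $B$ from a positive example and draws $10s$ fresh examples. If none of these begins with $B$, it outputs the zero function. Otherwise it applies $B$ to those that do, repeating some if necessary, and obtains a circuit $h$. It outputs the function that equals $h(x)$ on inputs beginning with $Bx$, and 0 elsewhere.

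If the zero function has error above $1/4$, the first stage outputs it with probability at most $(3/4)^{10}<0.06$. By the soundness of $P$, the output of the second stage is consistent with the fresh examples. This output belongs to a set of at most $2^s+1$ functions that is determined by the target. So its error exceeds $1/4$ with probability at most $(2^s+1)(3/4)^{10s}<0.18$. The total is below $1/4$, and Fact 7(a) applies. ■

**Proof of Part 1.** Suppose that $\mathcal Z$ reduces to an explicit efficiently learnable class. Then for some integer $e$ and all $\lambda\ge2$, the level $\mathcal Z_{n(\lambda)}$ embeds at cost $\lambda^e$. Apply Lemma 6 with $T(\lambda)=\lambda^e$ and $\lambda=\max(\lambda_0,|\varphi|)$. Every unsatisfiable formula has a refutation of polynomial length, so NP = coNP. By Lemma 5, this happens in particular if a universal class exists.

Conversely, if NP = coNP, some proof system $P$ has polynomial-length refutations of all unsatisfiable formulas. Let $\mathcal C$ be efficiently learnable. Each member of $\mathcal C_n$ has a polynomial-size circuit $c$, and $\psi(c,B_n)$ is unsatisfiable. By Lemma 8, $\mathcal C$ reduces to $\mathcal C^P$.

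**Proof of Part 2.** For a proof system $Q$, define a subclass $\mathcal Z^Q$ of $\mathcal Z$. At length $n(\lambda)$, a description is a triple $(\varphi,\pi,\kappa)$ with $|\varphi|,|\pi|\le\lambda$. It names $c_{\varphi,\kappa}$ if $Q(\varphi,\pi)$ holds. All other descriptions, at all lengths, name the zero function. The class $\mathcal Z^Q$ is explicit, and by Lemma 5 it is learnable with three mistakes.

Suppose that every $\mathcal Z^Q$ reduces to one explicit efficiently learnable class $\mathcal C^*$, as is the case if $\mathcal C^*$ is complete. Let $P$ be given by Lemma 6 with $T(\lambda)=\lambda^{\lceil\log\log\lambda\rceil}$. It does not depend on $Q$. For each $Q$, the level $\mathcal Z^Q_{n(\lambda)}$ embeds at some polynomial cost $p_Q(\lambda)$, and $p_Q(\lambda)\le T(\lambda)$ for all $\lambda$ from some $\lambda_Q$ on. Given a $Q$-refutation $\pi$ of $\varphi$, take $\lambda=\max(\lambda_0,\lambda_Q,|\varphi|,|\pi|)$. Then $Z_{\varphi,\lambda}\subseteq\mathcal Z^Q_{n(\lambda)}$, so $\varphi$ has a $P$-refutation of length $\mathrm{poly}(p_Q(\lambda)+\lambda)$. Thus $P$ is optimal.

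Conversely, let $P$ be optimal, and let $\mathcal C$ be explicit and efficiently learnable. From $1^n$ and a description $w$ one computes, in polynomial time, a circuit $c_w$ for the concept that $w$ names. Let $Q$ accept $(1^n,w)$ as a refutation of $\psi(c_w,B_n)$. This is sound, since all these formulas are unsatisfiable. By optimality, they have $P$-refutations of length $\mathrm{poly}(n)$. By Lemma 8, $\mathcal C$ reduces to $\mathcal C^P$. This completes the proof of Theorem 4. ■

**Remark:** For each key, the refutation in Lemma 6 uses the embedding on only polynomially many points. So the "only if" directions hold even if $c^*$ may depend on the distribution of the examples, and $c^*\circ f$ may differ from $c$ with probability $n^{-\omega(1)}$. One applies such an embedding to the uniform distribution on the tested points.

### 2.5 Extensions

**The size of the constants.** The overhead of U is exponential in the length of the competing program. Say that an explicit efficiently learnable class $\mathcal C^*$ has *exponential overhead* if the following holds for some constant $a$. Whenever an explicit efficiently learnable class $\mathcal C$ has an evaluator and a learner (for $\epsilon=\delta=1/4$) of total length $\ell$, and $t\ge n$ bounds their running times and the description length on $\mathcal C_n$, then $\mathcal C_n$ embeds in $\mathcal C^*$ at cost $(2^\ell t)^a$. Recall that $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$. *Under the assumptions of Part 1, a class with exponential overhead exists if and only if* NE = coNE.

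Suppose that such a class exists, and let $L\in\mathrm{coNE}$, viewed as a set of integers. From $N$ one computes, in time $\mathrm{poly}(N)$, a formula $\varphi_N$ that is unsatisfiable exactly when $N\in L$. Put $\lambda=\max(N,|\varphi_N|)$. For $N\in L$, consider the class that equals $Z_{\varphi_N,\lambda}$ at length $n(\lambda)$ and contains only the zero function elsewhere. It has $\ell=O(\log N)$ and $t=\mathrm{poly}(N)$. So it embeds at cost $\lambda^e$, with $e$ independent of $N$. For large $N$, Lemma 6 gives refutations of length $\mathrm{poly}(N)$, and hence $L\in\mathrm{NE}$.

For the converse, let $\theta$ list the two programs, $n$, $t$ and the description length, using $O(\ell+\log t)$ bits. With the programs clocked at $t$ steps, the compressor $B_n$ and each circuit $c_w$ are computable in time $2^{O(|\theta|)}$. The set of $\theta$ for which $B_n$ compresses every $c_w$ is therefore in coNE. If NE = coNE, it has certificates of length $2^{O(|\theta|)}$ that can be checked in time polynomial in their length. Let $P$ accept $\theta$, its certificate and $w$ as a refutation of $\psi(c_w,B_n)$, and apply Lemma 8.

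**Effective reductions.** Call a reduction between explicit classes *effective* if the circuit $f$, and the map from descriptions of $c$ to descriptions of $c^*$, are computable in polynomial time. Call a proof system *p-optimal* if the refutations of any other system can be translated into it in polynomial time. *Under the assumptions of Part 2, a class that is complete under effective reductions exists if and only if a p-optimal proof system exists.* Indeed, in Lemma 6 the refutation is computed from $f$ and polynomially many values of the description map. In Lemma 8 the description is computed from the refutation. By [17], a p-optimal system exists exactly when some algorithm for satisfiability is optimal, up to a polynomial, on the *unsatisfiable* formulas. Thus efficient learning has an effectively complete class exactly when Levin's theorem extends to coNP.

**Dispensing with (H).** Suppose that we allow the evaluator of a class to use polynomial advice. *Assuming only that one-way functions exist, a universal class of this kind exists if and only if* $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. We used (H) only to compute the multisets $S_t$ and the string $R$ of the Appendix, and both exist unconditionally by counting. For the "only if" direction, require every header to contain $R$, so that the learner of Lemma 5 can read it from a positive example. Then give $S_t$, $R$ and the evaluator's advice to the verifier of Lemma 6. For the "if" direction, the compressors $B_n$ still exist, and Lemma 8 holds for a verifier $P$ with advice, which its learner never runs. In particular, if one-way functions exist, then there is no universal class unless the polynomial hierarchy collapses [26].

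**Provable learnability.** Fix a recursively axiomatized, arithmetically sound theory. *Under the assumptions of Part 2, if no optimal proof system exists, then some explicit class is learnable with three mistakes but reduces to no explicit class for which the theory proves a polynomial-time learner correct.* To see this, enumerate the triples (evaluator, learner, polynomial bound on time and description length) that the theory proves correct. Let each length $N$ encode a triple $(i,n,t)$, with $\max(n,t)\le N\le\mathrm{poly}(i,n,t)$. If the $i$th triple appears within $t$ steps and its bound at $n$ is at most $t$, let $\mathcal C^*_N$ be level $n$ of its class, reading the first $n$ bits. Otherwise let $\mathcal C^*_N$ contain only the zero function. This class is explicit and efficiently learnable, and all the enumerated classes reduce to it. Now apply Part 2 to $\mathcal C^*$.

## 3 Discussion

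**Algorithms versus Classes:** A universal algorithm needs only to test one hypothesis on the distribution at hand. An explicit class must vouch in advance for each of its members under every distribution. Theorem 4 shows that this is as hard as proving unsatisfiability, and that it stays hard when one is free to enlarge the class, to rename its concepts and to change the features. Under the stated assumptions, and unless NP = coNP, no explicit class accounts for everything that U learns.

**Completeness versus Optimality:** Optimal or p-optimal proof systems yield complete problems for many promise classes [15]. The converse implications are generally not known, and for disjoint NP-pairs the converse fails relative to an oracle [8]. For efficient learnability the converse holds, under our assumptions. Settling whether learning has a complete problem would therefore also settle the question of Krajíček and Pudlák [17].

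**Scope of the Result:** The classes that we construct are artificial, and the proof relies on learning being distribution-free, since the hard distributions live on a single block. Theorem 4 does not say whether any particular natural class reduces to halfspaces. We also do not know whether one-way functions can be replaced by the worst-case hardness of learning circuits.

## A Details on the Cryptographic Tools

The reductions below lose only polynomial factors in size and advantage, and they change the security parameter by at most a fixed power. Both kinds of $T$-security are preserved by such reductions.

- **Pseudorandom functions** are obtained from any one-way function by [9, 11].

- **The commitment** is Naor's [20], with the receiver's message fixed deterministically as in [1]. We take that message to be a hard truth table (compare [16]), so that (H) suffices.

  Let $\lambda^a$ bound the circuit size of the functions $g_r$, for $r\in\{0,1\}^\lambda$. Put $j=\lceil\frac{a+1}{\gamma}\log_2\lambda\rceil$, and let $R$ be the truth table, on $j$-bit inputs, of the language in (H). It is computable in time $\mathrm{poly}(\lambda)$. The commitment to a bit $\mu$ with coins $r$ is
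  $$\big(g_r(i)\oplus \mu R_i\big)_{i\in\{0,1\}^j},$$
  where $i$ is padded to $\lambda$ bits. It is pseudorandom for either value of $\mu$. If a commitment to 0 equaled a commitment to 1, then $R$ would be the truth table of $g_r\oplus g_{r'}$ for some $r,r'$. It would then have a circuit of size $2\lambda^a+O(1)<2^{\gamma j}$, which is impossible for large $\lambda$. For the finitely many remaining $\lambda$, the commitment is the bit itself, padded. Strings are committed to bit by bit.

- **The three-message proof** is Blum's protocol for Hamiltonicity [3], repeated $\lambda$ times in parallel. The standard reduction maps $(\varphi,y)$ to a directed graph whose number of vertices depends only on $\lambda$. It translates witnesses to Hamiltonian cycles, and back, in polynomial time. In repetition $i$ the prover commits to the adjacency matrix of a randomly permuted copy of the graph. If $u_i=0$, it reveals the permutation and opens all entries. If $u_i=1$, it opens only the entries of the permuted cycle.

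  Completeness is immediate. Two different challenges differ in some coordinate. Since the commitment is perfectly binding, the two replies there give a permuted copy of the graph and a Hamiltonian cycle in that copy. This proves extraction.

  For witness indistinguishability, fix $u$. A repetition with $u_i=0$ does not use the witness. In a repetition with $u_i=1$, the opened cycle is uniformly distributed, and by hiding, the unopened entries can be replaced by commitments to 0. The resulting distribution does not depend on the witness.
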